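\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dvg}{div}

\title[A short proof of observability on polyhedra]{A short proof of large-time observability for the Schr\"odinger equation on polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

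\begin{document}

\begin{abstract}
Qu and Duan proved that the Dirichlet Schr\"odinger equation on a bounded convex polyhedron in $\R^d$ $(d\geq2)$ is observable, in sufficiently large time, from any neighborhood of the singular set of the boundary. We give a short proof for all $L^2$ data. A packing argument replaces the structure theory of periodic billiard tubes, and an elementary Fourier estimate together with the pigeonhole principle replaces the control theory of almost periodic boundary conditions. The only microlocal result quoted is the existence of semiclassical measures. The proof applies to every bounded domain, provided that the control region is a neighborhood of all the non-flat boundary points. Exact controllability in large time follows by HUM.
\end{abstract}

\maketitle

\section{Introduction}

Let $P\subset\R^d$ $(d\geq2)$ be a bounded connected open set, the main example being the interior of a convex polyhedron. This paper concerns the Schr\"odinger equation
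\begin{equation}\label{eq:free}
\left\{
\begin{aligned}
&i\partial_tu+\Delta u=0\quad\text{in }\R\times P,\\
&u(0)=u_0\in L^2(P),\quad u|_{\R\times\partial P}=0.
\end{aligned}
\right.
\end{equation}
Its solution is $u(t)=e^{it\Delta}u_0$, where $\Delta$ has domain $\cD(\Delta)=\{u\in H^1_0(P):\Delta u\in L^2(P)\}$. The equation is \emph{observable} from $U\subset P$ in time $T$ if $\norm{u_0}_{L^2(P)}$ is bounded by a constant times the norm of $u$ in $L^2((0,T)\times U)$. It is \emph{controllable} if a source acting on $(0,T)\times U$ can drive any state to any other. The two notions are dual under the Hilbert Uniqueness Method (HUM) of Lions \cite{Lions88}.

In smooth geometries, Lebeau \cite{Lebeau92} derived observability from the geometric control condition of \cite{BLR92}, which asks that every ray meet the control region within a fixed time. Flat geometries allow smaller regions. Any nonempty open set suffices on a flat torus \cite{Haraux,Jaffard,Komornik}, and in partially rectangular billiards there are control estimates from regions that miss most bouncing ball orbits \cite{BZ04,BZ05,Mar06}.

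Hassell--Hillairet--Marzuola \cite{HHM09} showed that the eigenfunctions of a polygon keep a fixed fraction of their mass in any neighborhood of the set of vertices. Ceki\'c--Georgiev--Mukherjee \cite{CGM} proved the analogue for convex polyhedra, with the $(d-2)$-skeleton in place of the vertices. Building on \cite{CGM}, Qu--Duan \cite{QD} obtained observability and controllability from the same regions in large time. Our purpose is to give a simpler proof of their theorem.

Call a point of $\partial P$ \emph{flat} if $P$ coincides with an open half-space in some ball around that point. The other boundary points form a compact set $\cS$, the \emph{singular set}. For a convex polyhedron, $\cS$ is exactly the union of the faces of dimension at most $d-2$. By a \emph{neighborhood of $\cS$ in $P$} we mean a nonempty open set $U\subset P$ that contains $\{z\in P:\dist(z,\cS)<\varepsilon_0\}$ for some $\varepsilon_0>0$.

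\begin{theorem}\label{thm:obs}
Let $P\subset\R^d$ $(d\geq2)$ be a bounded convex polyhedron, or more generally a bounded connected open set, and let $U$ be a neighborhood of $\cS$ in $P$. There is $T_0=T_0(P,U)>0$ such that for each $T>T_0$, with a constant $C=C(P,U,T)$,
\begin{equation}\label{eq:obs}
\norm{u_0}^2_{L^2(P)}\leq C\int_0^T\norm{e^{it\Delta}u_0}^2_{L^2(U)}dt\qquad\text{for all }u_0\in L^2(P).
\end{equation}
\end{theorem}

For $s\geq0$ let $H^s_D(P)$ be the domain of $(-\Delta)^{s/2}$, so that $H^0_D(P)=L^2(P)$.

\begin{theorem}\label{thm:control}
Let $P$, $U$, $T_0$ be as in Theorem~\ref{thm:obs}, and let $T>T_0$ and $s\geq0$. For all $u_0,u_1\in H^s_D(P)$ there is $g\in C([0,T];H^s_D(P))$ such that the solution of
\begin{equation}\label{eq:controlled}
i\partial_tu+\Delta u=\mathbf 1_Ug,\qquad u(0)=u_0,\qquad u|_{(0,T)\times\partial P}=0
\end{equation}
satisfies $u(T)=u_1$.
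\end{theorem}

For convex polyhedra, Theorem~\ref{thm:obs} is \cite[Theorem~1.1]{QD}. The results of \cite{QD} were first stated for data in $H^s$ with $s>d/2$, and in a revised version for data in $L^2$. Theorem~\ref{thm:obs} covers both statements of observability. Our assertion on the regularity of the control refers to the spaces $H^s_D(P)$, which the group $e^{it\Delta}$ preserves. As in \cite{QD}, the constants are not explicit and short times are not treated.

The proof in \cite{QD} imports two theories from \cite{CGM}. The first is dynamical and extends work of Gal'perin--Kr\"uger--Troubetzkoy \cite{GKT}: the orbits that avoid $U$ lie in periodic tubes, these tubes are finite in number, and orbits near their boundaries enter $U$ at bounded intervals. The second is a control estimate on a periodic tube. A tube may close up with an irrational twist, so this estimate is based on almost periodic functions and is applied through pseudodifferential operators on mapping tori.

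We need neither theory, because we never ask a tube to close up. Instead we choose a tube holding as many well separated parallel orbits as possible from the support of a semiclassical measure. Maximality keeps all such orbits away from the edge of the tube (Proposition~\ref{prop:family}). We apply a Euclidean estimate (Lemma~\ref{lem:cylinder}) to a very long piece of this tube, and the pigeonhole principle yields a piece of unit length on which we can pass to the limit. These two steps, the packing and the selection of a unit piece, are the contribution of this paper.

The surrounding scheme is borrowed. Doubling the domain, taking a semiclassical measure, and localizing in position and direction inside a maximal tube is the method of \cite{Mar06,HHM09,CGM,QD}. Lemma~\ref{lem:cylinder} is a version of the estimate on rectangles used by Burq--Zworski \cite{BZ04,BZ05}, and we prove it by an elementary case of the trace bound of Agmon--H\"ormander \cite{AH76}. The passage from a resolvent estimate to observability is due to Burq--Zworski \cite{BZ04} and Miller \cite{Miller05}.

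Section~\ref{sec:prelim} contains the packing argument and the analytic lemmas. Section~\ref{sec:resolvent} combines them into a resolvent estimate valid at every real energy. Theorems~\ref{thm:obs} and~\ref{thm:control} are deduced in Sections~\ref{sec:obs} and~\ref{sec:hum}.

\section{Preliminaries}\label{sec:prelim}

We write points of $\R^d$ as $z=(x,y)\in\R^{d-1}\times\R$, and $B(x,r)$ denotes an open ball in $\R^{d-1}$.

\subsection{Tubes in the Double}

A \emph{face} of $P$ will mean a connected component $\Gamma$ of $\partial P\setminus\cS$. It is a relatively open subset of a hyperplane, and $\overline\Gamma\setminus\cS=\Gamma$. Glue two copies of $\overline P\setminus\cS$ along all the faces. We denote the resulting space by $M$ and its projection by $p:M\to\overline P\setminus\cS$.

For $z\in\R^d$ near a face $\Gamma$, define $J_\Gamma(z)\in M$ as follows. If $z$ is on $\Gamma$ or on the side of $P$, take $z$ in the first copy. Otherwise take the mirror image of $z$ in the second copy. These maps, with the two copies of $P$, make $M$ a flat Riemannian manifold without boundary. Its geodesics project to billiard orbits, and it is not complete. We shall use repeatedly that two local isometries from a connected open set into $M$ are equal if they agree near one point.

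\begin{definition}
Let $\Omega\subset\R^{d-1}$ be nonempty, open and connected. A \emph{tube over $\Omega$} is a local isometry $F:\Omega\times\R\to M$.
\end{definition}

\begin{lemma}\label{lem:glue}
Let $F$ be a tube over $\Omega$. Then $\diam\Omega\leq\diam P$. If a tube $F'$ over $\Omega'$ agrees with $F$ near some point, then $F$ and $F'$ are restrictions of one tube over $\Omega\cup\Omega'$.
\end{lemma}

\begin{proof}
We show that the whole tube passes through a single face. Fix $x_0\in\Omega$. Since $P$ is bounded, the geodesic $F(x_0,\cdot)$ crosses some face $\Gamma$ transversally, say at time $y_0$. Near $(x_0,y_0)$ we have $F=J_\Gamma\circ\varphi$ for an isometry $\varphi$ of $\R^d$. Let $H$ be the intersection of $\Omega\times\R$ with the hyperplane containing $\varphi^{-1}(\Gamma)$. By transversality $H$ is a graph over $\Omega$, so it is connected. The set
\[
E=\{z\in H:\ \varphi(z)\in\Gamma\text{ and }F=J_\Gamma\circ\varphi\text{ near }z\}
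\]
is nonempty and open in $H$. If $z\in H$ is a limit of points of $E$, then $\varphi(z)=p(F(z))$ by continuity, so $\varphi(z)\in\overline\Gamma\setminus\cS=\Gamma$. On a small ball around $z$, both $F$ and $J_\Gamma\circ\varphi$ are then local isometries, and they agree near a point. Hence $z\in E$, and $E=H$.

Thus $\varphi(H)\subset\Gamma$, which bounds the diameter of $\Omega$. Moreover, each geodesic $F(x,\cdot)$ is determined by its position and velocity at $H$, and so by $x$ and $J_\Gamma\circ\varphi$ alone. If $F'=F$ near a point, choose $x_0$ to be the first component of that point. Then $F'=F$ near the whole line $\{x_0\}\times\R$, and the same $\Gamma$ and $\varphi$ serve for $F'$. Therefore $F=F'$ on all of $(\Omega\cap\Omega')\times\R$.
\end{proof}

Let $K$ be a nonempty compact set of unit tangent vectors of $M$. Assume that $K$ is \emph{invariant}: a geodesic with initial velocity in $K$ exists for all real times, and its velocity stays in $K$. For a tube $F$ over $\Omega$, put
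\[
A(F)=\{x\in\Omega:\ \partial_yF(x,y)\in K\}.
\]
By invariance, this set does not depend on $y$.

\begin{proposition}\label{prop:family}
There are a bounded connected open set $\Omega\subset\R^{d-1}$, a compact set $A\subset\Omega$, and a nonempty family $\cF$ of tubes over $\Omega$ such that:
\begin{enumerate}[label=\textup{(\arabic*)}]
\item $\emptyset\neq A(F)\subset A$ for every $F\in\cF$;
\item $\cF$ is stable under translations in $y$, and is sequentially compact in $C^1_{\mathrm{loc}}$;
\item $\norm{v\circ F}_{L^2(\Omega\times(t,t+1))}\leq C\norm{v}_{L^2(M)}$, with $C$ independent of $F\in\cF$, $t\in\R$ and $v\in L^2(M)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $M$ is flat and $K$ is compact, there is $r>0$ such that, at each base point of $K$, the exponential map is an injective local isometry on the ball of radius $3r$. Let $\gamma$ be a geodesic with velocity in $K$, and let $I_y:\R^{d-1}\to\dot\gamma(y)^\perp$ be linear isometries, parallel along $\gamma$. For $x_0\in\R^{d-1}$, the map
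\[
(x,y)\longmapsto\exp_{\gamma(y)}I_y(x-x_0),\qquad x\in B(x_0,2r),
\]
is a tube. Indeed, on each cylinder $B(x_0,2r)\times(t-r,t+r)$ it is a Euclidean isometry in the chart $\exp_{\gamma(t)}$. We call it a \emph{round tube}. Round tubes are injective on these cylinders, and their images lie in one compact subset of $M$.

If $F$ is any tube and $x_0\in A(F)$, then $F$ agrees near $(x_0,0)$ with a round tube. By Lemma~\ref{lem:glue},
\begin{equation}\label{eq:extend}
\text{the ball $B(x_0,2r)$ can be added to the cross-section of $F$,}
\end{equation}
and over this ball the enlarged tube is round.

Call a nonempty finite set $X\subset\R^{d-1}$ a \emph{packing} if its points are at mutual distance at least $r$, the set $\Omega_X=\bigcup_{x\in X}B(x,2r)$ is connected, and some tube $F$ over $\Omega_X$ satisfies $X\subset A(F)$. A single point is a packing. Since $\diam\Omega_X\leq\diam P$, the number of points in a packing is bounded. Fix a packing $X$ with the largest number of points, and set
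\[
\Omega=\Omega_X,\qquad A=\bigcup_{x\in X}\overline{B(x,r)},\qquad \cF=\{\text{tubes $F$ over $\Omega$ with }X\subset A(F)\}.
\]
If $F\in\cF$ and $x_0\in A(F)\setminus A$, then \eqref{eq:extend} shows that $X\cup\{x_0\}$ is a packing. This contradicts maximality and proves (1).

Every $F\in\cF$ is round over each ball $B(x,2r)$ with $x\in X$. Hence $\Omega\times(t,t+1)$ is covered by a bounded number of cylinders on which $F$ is injective, which proves (3).

Stability under translations is clear. The maps in $\cF$ are locally $1$-Lipschitz with values in a fixed compact set, so any sequence of them has a locally uniformly convergent subsequence. In flat charts these maps are Euclidean isometries. The convergence therefore holds in $C^1_{\mathrm{loc}}$, and the limit is a tube. It belongs to $\cF$ because $K$ is closed.
\end{proof}

\subsection{An Estimate on Euclidean Cylinders}

We shall use the product rule in the form
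\begin{equation}\label{eq:product}
\Delta(\chi w)=\chi\Delta w+2\dvg(w\nabla\chi)-w\Delta\chi .
\end{equation}

\begin{lemma}\label{lem:cylinder}
Let $\Omega\subset\R^{d-1}$ be open, let $\chi=\chi(x)\in C_0^\infty(\Omega)$, and put $\Sigma=\supp\nabla\chi$. There is $C=C(\chi)$ such that
\[
\norm{\chi w}^2_{L^2(\Omega\times\R)}\leq C\left(\norm{w}^2_{L^2(\Sigma\times\R)}+\norm{(\Delta+\lambda)w}^2_{L^2(\Omega\times\R)}\right)
\]
whenever $\lambda\in\R$ and $w,\,(\Delta+\lambda)w\in L^2(\Omega\times\R)$.
\end{lemma}

\begin{proof}
Let $\supp\chi\subset B(0,R)$ and extend $v=\chi w$ by zero to $\R^d$. By \eqref{eq:product},
\[
(\Delta+\lambda)v=G_0+\dvg_xG_1,\qquad G_0=\chi(\Delta+\lambda)w-w\Delta\chi,\qquad G_1=2w\nabla\chi.
\]
It suffices to bound $v$ by $G_0$ and $G_1$ in $L^2$. Let $(\zeta,\eta)$ be dual to $(x,y)$, and put
\[
k(\eta)=\sqrt{\max(\lambda-\eta^2,0)},\qquad c=\frac1{8R},\qquad Z=\bigl\{(\zeta,\eta):\bigl||\zeta|-k(\eta)\bigr|<c\bigr\}.
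\]
Outside $Z$ we have $\bigl|\lambda-\eta^2-|\zeta|^2\bigr|\geq\bigl||\zeta|-k\bigr|\,(|\zeta|+k)\geq c\max(c,|\zeta|)$. Hence
\begin{equation}\label{eq:offshell}
|\hat v|\leq c^{-2}|\hat G_0|+c^{-1}|\hat G_1|\qquad\text{outside }Z.
\end{equation}

It remains to see that $Z$ carries at most half of $\int|\hat v|^2$. For almost every $\eta$, the function $\hat v(\cdot,\eta)$ is the Fourier transform of an $L^2$ function supported in $B(0,R)$. So $m=|\hat v(\cdot,\eta)|^2$ is smooth and tends to zero at infinity, and $\int|\nabla m|\leq2R\int m$ by Cauchy--Schwarz and Plancherel. For every $\rho>0$,
\[
\int_{\mathbb S^{d-2}}m(\rho\omega)\rho^{d-2}\,d\omega\leq\int_{\mathbb S^{d-2}}\int_\rho^\infty|\nabla m(s\omega)|\,s^{d-2}\,ds\,d\omega\leq2R\int m,
\]
where $d\omega$ is counting measure if $d=2$. Integrating over $\rho>0$ with $|\rho-k(\eta)|<c$, and then over $\eta$, gives $\int_Z|\hat v|^2\leq4Rc\int|\hat v|^2=\frac12\int|\hat v|^2$. With \eqref{eq:offshell}, this proves the lemma.
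\end{proof}

\subsection{Semiclassical Measures}

Let $W\subset\R^d$ be open, let $h_n\to0^+$, and suppose that $v_n$ and $h_n\nabla v_n$ are bounded in $L^2_{\mathrm{loc}}(W)$. Write $D=-i\nabla$. Along a subsequence, there is a nonnegative Radon measure $\mu$ on $W\times\R^d$, the \emph{semiclassical measure} of $(v_n)$, such that
\begin{equation}\label{eq:measure}
\bigl\langle b(h_nD)(\beta_1v_n),\beta_2v_n\bigr\rangle_{L^2(\R^d)}\longrightarrow\int b(\xi)\beta_1(z)\beta_2(z)\,d\mu(z,\xi)
\end{equation}
for all real $\beta_1,\beta_2\in C_0^\infty(W)$ and all $b\in C_0^\infty(\R^d)$. This is the standard existence theorem \cite[Chapter~5]{Zwor12}, applied to cutoffs of $v_n$ with a diagonal extraction.

Formula \eqref{eq:measure} determines $\mu$, and it is compatible with restriction to open subsets and with Euclidean isometries. It therefore defines semiclassical measures on $TM$ as well, chart by chart. By the gradient bound, the part of $\beta_jv_n$ at frequencies above $R/h_n$ has norm $O(1/R)$, uniformly in $n$. So \eqref{eq:measure} remains true for every bounded smooth $b$. The following two facts are also standard, and we include their proofs.

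\begin{lemma}\label{lem:measure}
Let $(v_n)$ be as above, with semiclassical measure $\mu$.
\begin{enumerate}[label=\textup{(\arabic*)}]
\item If $\varphi_n$ are Euclidean isometries tending to the identity, then $(v_n\circ\varphi_n)$ has measure $\mu$ over each relatively compact open subset of $W$.
\item If $(h_n^2\Delta+1)v_n=o(h_n)$ in $L^2_{\mathrm{loc}}(W)$, then $|\xi|=1$ on $\supp\mu$, and $\xi\cdot\nabla_z\mu=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), a change of variables in \eqref{eq:measure} replaces $\beta_j$ by $\beta_j\circ\varphi_n^{-1}$ and $b\in C_0^\infty$ by $b\circ(d\varphi_n)^{-1}$. These functions converge uniformly to $\beta_j$ and $b$, with supports in fixed compact sets.

For (2), take real $\beta\in C_0^\infty(W)$ and $b\in C_0^\infty(\R^d)$. By \eqref{eq:product} and \eqref{eq:measure},
\begin{align*}
\bigl\langle b(h_nD)(h_n^2\Delta+1)(\beta v_n),\beta v_n\bigr\rangle
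&=2ih_n\bigl\langle b(h_nD)\,h_nD\cdot(v_n\nabla\beta),\beta v_n\bigr\rangle+o(h_n)\\
&=ih_n\int b\;\xi\cdot\nabla(\beta^2)\,d\mu+o(h_n).
\end{align*}
The left side tends to $\int(1-|\xi|^2)b\beta^2\,d\mu$, which must therefore vanish. The left side is also real, so $\int b\;\xi\cdot\nabla(\beta^2)\,d\mu=0$. Since the squares $\beta^2$ span $C_0^\infty(W)$, both claims follow.
\end{proof}

\section{A Resolvent Estimate at All Energies}\label{sec:resolvent}

\begin{proposition}\label{prop:resolvent}
Let $P$ and $U$ be as in Theorem~\ref{thm:obs}. There is $C_0>0$ such that
\begin{equation}\label{eq:resolvent}
\norm{u}^2_{L^2(P)}\leq C_0\left(\norm{(\Delta+\lambda)u}^2_{L^2(P)}+\norm{u}^2_{L^2(U)}\right)
\end{equation}
for all $\lambda\in\R$ and $u\in\cD(\Delta)$.
\end{proposition}

\begin{proof}
Otherwise there are $\lambda_n\in\R$ and $u_n\in\cD(\Delta)$ such that, with $f_n=(\Delta+\lambda_n)u_n$,
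\begin{equation}\label{eq:sequence}
\norm{u_n}_{L^2(P)}=1,\qquad\norm{f_n}_{L^2(P)}\to0,\qquad\norm{u_n}_{L^2(U)}\to0.
\end{equation}
Pairing $f_n$ with $u_n$ gives $\norm{\nabla u_n}^2_{L^2(P)}=\lambda_n+o(1)$. If $(\lambda_n)$ had a bounded subsequence, Rellich's theorem would produce a normalized eigenfunction vanishing on $U$. This is impossible, since eigenfunctions are real analytic and $P$ is connected. Hence $\lambda_n\to+\infty$, and we put $h_n=\lambda_n^{-1/2}$.

\medskip
\noindent\emph{Step 1. The invariant set.}
Extend $u_n$ and $f_n$ to $M$ with opposite signs on the two copies of $P$. By the reflection principle for the Dirichlet condition, $(\Delta+\lambda_n)u_n=f_n$ on $M$, and $h_n\nabla u_n$ is bounded in $L^2(M)$. Pass to a subsequence with semiclassical measure $\mu$, and let $K=\supp\mu$.

We have $\norm{u_n}_{L^2(M)}^2=2$, while $u_n\to0$ in $L^2$ outside the compact set $\{q\in M:\dist(p(q),\cS)\geq\varepsilon_0\}$. By \eqref{eq:measure} with $b=1$, the measure $\mu$ is nonzero and is supported over this set. By Lemma~\ref{lem:measure}(2), $K$ consists of unit vectors, so it is compact. By the same lemma, the velocity of a geodesic starting in $K$ stays in $K$ as long as the geodesic exists, which by compactness is for all time. Thus $K$ is invariant. Let $\Omega$, $A$, $\cF$ be given by Proposition~\ref{prop:family}.

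\medskip
\noindent\emph{Step 2. The cutoffs.}
Choose real functions $\chi\in C_0^\infty(\Omega)$, equal to $1$ near $A$, and $\widetilde\chi\in C_0^\infty(\Omega\setminus A)$, equal to $1$ on $\supp\nabla\chi$. There is $\delta>0$ such that
\begin{equation}\label{eq:gap}
F\in\cF,\quad x\in\supp\widetilde\chi,\quad dF_{(x,y)}\xi\in K\qquad\Longrightarrow\qquad\xi_d\leq1-\delta.
\end{equation}
Indeed, by translation we may take $y=0$. The triples $(F,x,\xi)$ on the left then form a sequentially compact set, on which $|\xi|=1$. The value $\xi_d=1$ does not occur there, since it would mean that $x\in A(F)\subset A$.

Fix a real function $a\in C_0^\infty((1-\delta,1+\delta))$ with $a(1)=1$. Write $a(\eta)=\int\kappa(s)e^{-is\eta}ds$, with $\kappa$ a Schwartz function, and let $\Phi_n=a(h_nD_y)$, that is,
\[
\Phi_nv(x,y)=\int_\R\kappa(s)\,v(x,y-h_ns)\,ds.
\]
This operator commutes with $\Delta$ and with translations in $y$.

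\medskip
\noindent\emph{Step 3. Selection of a piece of unit length.}
Fix $F\in\cF$ and put $w_n=\Phi_n(u_n\circ F)$. Then $(\Delta+\lambda_n)w_n=\Phi_n(f_n\circ F)$ on $\Omega\times\R$. Let $\norm{\cdot}_j$ be the norm of $L^2(\Omega\times(j,j+1))$. Proposition~\ref{prop:family}(3) and Minkowski's inequality give
\begin{equation}\label{eq:slabs}
\norm{w_n}_j+h_n\norm{\partial_yw_n}_j\leq C,\qquad\norm{(\Delta+\lambda_n)w_n}_j\leq C\norm{f_n}_{L^2(M)},
\end{equation}
uniformly in $j$ and $n$.

For an integer $N\geq1$, take $\psi\in C_0^\infty((-1,N+1))$ equal to $1$ on $[0,N]$, with $C^2$ norm bounded independently of $N$. Apply Lemma~\ref{lem:cylinder} to $\psi(y)w_n$. The commutator $2\psi'\partial_yw_n+\psi''w_n$ is supported in the two end pieces, whose total contribution is $O(h_n^{-2})$ by \eqref{eq:slabs}. Hence
\[
\sum_{j=0}^{N-1}\norm{\chi w_n}_j^2\leq C\sum_{j=0}^{N-1}\norm{\widetilde\chi w_n}_j^2+CN\norm{f_n}^2_{L^2(M)}+Ch_n^{-2},
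\]
with $C$ independent of $n$ and $N$. Take $N\geq h_n^{-3}$. By the pigeonhole principle, some index $j_n$ satisfies
\[
\norm{\chi w_n}_{j_n}^2\leq C\norm{\widetilde\chi w_n}_{j_n}^2+C\norm{f_n}^2_{L^2(M)}+Ch_n.
\]
Put $F_n(x,y)=F(x,y+j_n)$ and $v_n=u_n\circ F_n$. The last inequality becomes
\begin{equation}\label{eq:good}
\norm{\chi\Phi_nv_n}^2_{L^2(\Omega\times(0,1))}\leq C\norm{\widetilde\chi\Phi_nv_n}^2_{L^2(\Omega\times(0,1))}+o(1).
\end{equation}

\medskip
\noindent\emph{Step 4. Passage to the limit.}
By Proposition~\ref{prop:family}(2) and (3), we may assume that $F_n\to F_\infty\in\cF$ and that $(v_n)$ has a semiclassical measure $\nu$ over $\Omega\times\R$. Near any given point and for large $n$, we have $F_n=F_\infty\circ\varphi_n$ with Euclidean isometries $\varphi_n$ tending to the identity. By Lemma~\ref{lem:measure}(1), $\nu$ is locally the pullback of $\mu$ by $dF_\infty$. In particular,
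\begin{equation}\label{eq:support}
\supp\nu=\{(z,\xi):\ (dF_\infty)_z\,\xi\in K\}.
\end{equation}

For real $\beta\in C_0^\infty(\Omega\times\R)$ we have
\[
\bigl(\beta\Phi_nv_n-\Phi_n(\beta v_n)\bigr)(x,y)=\int\kappa(s)\bigl(\beta(x,y)-\beta(x,y-h_ns)\bigr)v_n(x,y-h_ns)\,ds.
\]
The difference of the values of $\beta$ is $O(h_n|s|)$, and it vanishes unless $y$ lies in one of two intervals of fixed length. By Proposition~\ref{prop:family}(3), the integral is $O(h_n)$ in $L^2$. So \eqref{eq:measure}, with $b(\xi)=a(\xi_d)^2$, gives
\[
\norm{\beta\Phi_nv_n}^2_{L^2}\longrightarrow\int\beta^2a(\xi_d)^2\,d\nu .
\]
Choose $\theta_\pm\in C_0^\infty(\R)$ with $0\leq\theta_-\leq\mathbf 1_{(0,1)}\leq\theta_+$ and $\theta_-(1/2)=1$. Taking $\beta=\chi\theta_-$ and $\beta=\widetilde\chi\theta_+$, we deduce from \eqref{eq:good} that
\[
\int\chi(x)^2\theta_-(y)^2a(\xi_d)^2\,d\nu\leq C\int\widetilde\chi(x)^2\theta_+(y)^2a(\xi_d)^2\,d\nu.
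\]
The right side is zero by \eqref{eq:gap} and \eqref{eq:support}. On the other hand, Proposition~\ref{prop:family}(1) provides a point $x_*\in A(F_\infty)\subset A$. The point $z=(x_*,1/2)$, $\xi=(0,\dots,0,1)$ lies in $\supp\nu$, and the continuous nonnegative integrand on the left equals $1$ there. The left side is therefore positive, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:obs}}\label{sec:obs}

Since \eqref{eq:resolvent} holds for every real $\lambda$, the argument of \cite{BZ04,Miller05} leaves no low frequency remainder to remove.

\begin{proof}[Proof of Theorem~\ref{thm:obs}]
Both sides of \eqref{eq:obs} are continuous on $L^2(P)$, so we may assume that $u_0\in\cD(\Delta)$. Let $u(t)=e^{it\Delta}u_0$ and $\psi(t)=\mathbf 1_{[0,T]}(t)\sin(\pi t/T)$. Then $(i\partial_t+\Delta)(\psi u)=i\psi'u$. Consequently $w(\lambda)=\int e^{it\lambda}\psi(t)u(t)\,dt$ belongs to $\cD(\Delta)$ and satisfies
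\[
(\Delta+\lambda)w(\lambda)=i\int e^{it\lambda}\psi'(t)u(t)\,dt.
\]
Apply \eqref{eq:resolvent} to $w(\lambda)$ and integrate over $\lambda\in\R$. By Plancherel's theorem and conservation of the $L^2$ norm,
\[
\frac T2\norm{u_0}^2_{L^2(P)}\leq\frac{C_0\pi^2}{2T}\norm{u_0}^2_{L^2(P)}+C_0\int_0^T\norm{u(t)}^2_{L^2(U)}dt.
\]
This proves \eqref{eq:obs} for $T>T_0:=\pi\sqrt{C_0}$, with $C=2C_0T/(T^2-T_0^2)$.
\end{proof}

\section{Controllability by HUM}\label{sec:hum}

We use HUM \cite{Lions88} with a smooth weight in time. That such a weight produces regular controls for regular data is known from Dehman--Lebeau \cite{DL09} and Ervedoza--Zuazua \cite{EZ10}.

\begin{proof}[Proof of Theorem~\ref{thm:control}]
Choose $0\leq\theta\in C_0^\infty((0,T))$ equal to $1$ on an interval of length greater than $T_0$. Define a bounded self-adjoint operator on $L^2(P)$ by
\[
\Lambda v=\int_\R\theta(t)\,e^{-it\Delta}\mathbf 1_Ue^{it\Delta}v\,dt.
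\]
By Theorem~\ref{thm:obs} and a translation in time, $\langle\Lambda v,v\rangle\geq c\norm{v}^2_{L^2(P)}$ for some $c>0$. So $\Lambda$ is invertible. Set
\[
v_0=-i\Lambda^{-1}\bigl(u_0-e^{-iT\Delta}u_1\bigr),\qquad g(t)=\theta(t)e^{it\Delta}v_0.
\]
Duhamel's formula for \eqref{eq:controlled} gives $u(T)=e^{iT\Delta}(u_0-i\Lambda v_0)=u_1$.

It remains to check that $\Lambda^{-1}$ preserves $H^s_D(P)$. The operator $\Lambda_\tau=e^{-i\tau\Delta}\Lambda e^{i\tau\Delta}$ is obtained from $\Lambda$ by replacing $\theta(t)$ with $\theta(t-\tau)$. Hence $\Lambda_\tau$ and its inverse are smooth in $\tau$ for the operator norm. For an integer $m\geq1$, a vector $v$ lies in $\cD(\Delta^m)$ exactly when $\tau\mapsto e^{-i\tau\Delta}v$ is of class $C^m$. The identity $e^{-i\tau\Delta}\Lambda^{-1}v=\Lambda_\tau^{-1}e^{-i\tau\Delta}v$ thus shows that $\Lambda^{-1}$ maps $\cD(\Delta^m)=H^{2m}_D(P)$ into itself. It is bounded there by the closed graph theorem, and interpolation gives the claim for all $s\geq0$.
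\end{proof}

\end{document}
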